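# The Price of Robustness in Dynamic Auctions with Competing Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic auctions raise revenue by linking the sale of different items, but their incentives depend on exact value distributions. We determine, up to logarithmic factors, how much revenue is lost when a seller facing several buyers knows these distributions only up to an error $\Delta$. For every fixed number $n\ge2$ of buyers and every horizon $T\ge3$, the minimax loss per unit of total value scale is
$$\tilde\Theta\big(\min\{\Delta^{1/3}T^{1/6},\ \Delta^{1/4}\}\big).$$
The upper bound is a reduction that applies to any dynamic auction. It asks each buyer once for her own distributions. The resulting mechanism is exactly truthful and ex-post individually rational, for arbitrary bounded distributions and for all discount factors at once, including fully patient buyers. The lower bound already holds when a single number is unknown.

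## 1. Introduction

An ad exchange sells a long stream of impressions to the same advertisers, and it can earn far more by linking these auctions than by running them separately (Papadimitriou et al., 2016). When the value distributions are known, the best way to link them is to keep an account of the utility promised to each buyer (Ashlagi et al., 2016; Mirrokni et al., 2016). Such a mechanism is truthful because every promise is priced exactly. Under an estimation error the promises are mispriced, and a buyer can profit by steering her account with false bids.

Deng, Lahaie and Mirrokni (2020) asked what it costs to prevent this. Let $A$ be the sum of the items' value ranges. For one impatient buyer with bounded densities, they give an approximately truthful mechanism that loses $O(\Delta^{1/3}A)$, with a constant that diverges as the buyer becomes patient. They remark that their results extend to several buyers but do not carry this out, and they ask for better upper bounds or for lower bounds. Competition adds a real difficulty. A promise to one buyer is kept only on average over her rivals' bids, so an error or a lie on their side changes her incentives too.

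In this work we settle the question for auctions with competition. *For any fixed number $n\ge2$ of buyers and any $T\ge3$, the worst-case loss of the best exactly truthful, ex-post individually rational mechanism is*
$$\tilde\Theta\big(\min\{\Delta^{1/3}T^{1/6},\ \Delta^{1/4}\}\big)\cdot A$$
(Theorems 4.6 and 5.3). Optimal dynamic auctions can therefore be made robust uniformly in the horizon, with no assumption of impatience or bounded density. The exponent is $1/3$ for bounded horizons and falls to $1/4$ once $T\ge\Delta^{-1/2}$.

Our mechanism runs a given auction on a history of noisy surrogates of the bids. The noise limits each buyer's influence on the future, and it is shaped so that the surrogates nearly follow the estimated distributions. The buyers' reports of their distributions are used to price the promises exactly, but they never affect the surrogate history. A small side market makes these reports truthful. The lower bound shows that this use of supply is necessary. If a buyer's allocation responds to her early bids, it must also respond to her private error, and this conflicts with the promise made to her rival.

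### Related Work

The closest work is Deng et al. (2020), whose error model we enlarge and from whom we take the use of a random posted price to penalize false bids (see also Becker et al., 1964). They observe that a mechanism tuned to an inexact prior cannot be exactly truthful. The opening report is how we avoid this obstacle. Our lower bound concerns exact incentives for two patient buyers, so it does not conflict with their theorem, and we do not claim that our rate is optimal for one buyer. Deng et al. (2019) treat the non-clairvoyant setting and obtain a constant fraction of the optimal revenue.

**Dynamic Mechanism Design.** Our benchmark is the optimal dynamic Bayesian auction with ex-post participation (Ashlagi et al., 2016; Mirrokni et al., 2020). It is at least as large as the benchmark of Mirrokni et al. (2019), which requires truthfulness against all bids of the other buyers. Asking a buyer for her distribution goes back to sequential screening (Courty & Li, 2000). Agrawal et al. (2018; 2019) study robustness to the buyers' behavior, and Braverman et al. (2021) study prior-free dynamic auctions.

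**Robust Auctions and Learning.** For static auctions with priors known up to Lévy distance $\Delta$, Brustle et al. (2020) lose $O(n\Delta)$ with one item. With several items and buyers their incentive guarantee is approximate. Learning prices from strategic bids relies on impatience (Amin et al., 2013; Golrezaei et al., 2019). Tang & Zeng (2016) show that buyers gain from faking their distributions in prior-dependent auctions. Chen et al. (2017) obtain a buyer's distribution from her rivals, whereas our buyers need no knowledge of one another.

**Techniques.** Resampling bids so as to preserve their distribution is due to Hartline & Lucier (2010). Combining noise with a strictly truthful side mechanism is an idea of Nissim et al. (2012). We also use a quadratic scoring rule (Brier, 1950), martingale couplings (Strassen, 1965), and convexity of indirect utility (Myerson, 1981; Rochet, 1987).

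## 2. Preliminaries

A seller (he) sells one item in each of $T$ stages to $n$ buyers (she). At stage $t$, buyer $i$ learns her value $v_{it}\in[0,a_t]$, drawn from $F_{it}$. All values are independent, and we write $F_{it}(p)=\Pr[v_{it}<p]$. We normalize $A=\sum_ta_t$ to $1$. In the normalization of Deng et al. (2020), all losses are multiplied by $T$.

The buyers bid simultaneously in $[0,a_t]$ and observe all earlier bids and outcomes. A mechanism, possibly randomized, chooses allocation probabilities $x_{it}\ge0$ with $\sum_ix_{it}\le1$, and bounded payments of either sign. The stage utility is $v_{it}x_{it}$ minus the payment.

**Estimated Distributional Information.** Buyer $i$ knows $F_i=(F_{it})_t$. The seller knows estimates $\hat F_{it}$ and error bands around them.

**Assumption 2.1.** *There are known functions $\omega_{it}\ge0$ with $\int_0^{a_t}\omega_{it}\le\Delta a_t$ such that $|F_{it}-\hat F_{it}|\le\omega_{it}$ on $[0,a_t]$.*

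We call distributions inside the bands *admissible*. Deng et al. (2020) assume a coupling under which true and estimated values differ by at most $\Delta a_t$. This implies Assumption 2.1 with $2\Delta$ in place of $\Delta$, by taking $\omega(p)=\hat F(p+\Delta a_t)-\hat F(p-\Delta a_t)$. Uniform confidence bands built from samples are another example.

**Incentive and Participation Constraints.** A mechanism is *dynamic incentive-compatible (DIC) for $F$* if, after every history and for every current value, truthful bidding maximizes a buyer's expected total utility when the others bid truthfully. It is *ex-post individually rational (IR)* if a truthful buyer's total utility is nonnegative for every realization. Let $\mathrm{OPT}(F)$ be the supremum of the revenue of such mechanisms.

**Definition 2.2 (Robust Mechanism).** *Consider a mechanism that first asks the buyers simultaneously for admissible reports $G_i$ of their own distributions. It is* robust *if for every admissible $F$:*

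1. *the mechanism that follows the reports $F$ is DIC and ex-post IR for $F$;*
2. *when the others report and bid truthfully, no buyer gains in expectation from a false report followed by any bidding strategy.*

*It is* robust under every discounting *if these incentive conditions also hold when a buyer weights her stage utilities by any $\gamma_1\ge\dots\ge\gamma_T\ge0$.*

The *loss* of a robust mechanism is the supremum, over admissible $F$, of $\mathrm{OPT}(F)$ minus its revenue under $F$.

**Notation.** We assume $0<\Delta\le1/3$ and set
$$\epsilon=\min\{\Delta^{1/3}T^{1/6},\Delta^{1/4}\},\qquad \eta=\Delta/\epsilon^2,\qquad J=\ln(1/\Delta).$$
Either $\eta^2T=\epsilon^2$ or $\eta=\epsilon^2$, and in both cases
$$\epsilon^2\le\eta\le\epsilon,\qquad \sum_t\eta\min\{\eta,a_t\}\le\epsilon^2. \tag{1}$$
The letter $C$ denotes absolute constants that may change between lines. We write $\mathrm{TV}$ for total variation distance and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Both are jointly convex and do not increase under a common random map.

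### 2.1. Bank Accounts and Price Measures

Averaging over the seller's coins preserves DIC, ex-post IR and revenue, so a mechanism for known distributions may be taken deterministic. For a bid history $h$, let the *balance* $\xi_i(h)\ge0$ be buyer $i$'s expected total utility when the values so far are $h$ and everyone is truthful. Revenue is expected welfare minus $\sum_i\xi_i(\emptyset)$. Let $X_i(h,b)$ be her expected allocation at the next stage $t$ if she bids $b$. The following description is standard.

**Lemma 2.3.** *If the mechanism is DIC for $F$, then $X_i(h,\cdot)$ is nondecreasing and*
$$\mathbb E_{v_{-i}}\,\xi_i(h,b,v_{-i})=\xi_i(h)+U_i(h,b),\qquad U_i(h,b)=\int_0^bX_i(h,\cdot)-\mathbb E_{v\sim F_{it}}\int_0^vX_i(h,\cdot).$$

A *price measure* $\mu$ is a finite measure on $[0,a]$, viewed as a mixture of posted prices. It has allocation $x_\mu(b)=\mu[0,b]$ and utility $u_\mu(b)=\int(b-p)^+\mu(dp)$. A buyer with value $v$ who bids $b$ obtains
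$$u_\mu(b)+(v-b)x_\mu(b)=u_\mu(v)-R_\mu(v,b),\qquad R_\mu(v,b)=\int_{(v\wedge b,\,v\vee b]}|v-p|\,\mu(dp). \tag{2}$$
We write $\langle\mu,F\rangle=\int u_\mu\,dF$ and extend this bilinearly. For a difference $D=F-G$ of distributions, let
$$e_D(p)=\int(v-p)^+dD(v)=\int_p^a\big(G(s)-F(s)\big)ds,$$
so that $\langle\mu,D\rangle=\int e_D\,d\mu$. Proofs not given in the main text are in the appendix.

## 3. Noisy Bank Accounts

In Sections 3 and 4, fix a deterministic mechanism $M$ that is DIC and ex-post IR for $\hat F$, with $\xi,X,U$ as above. We assume $n\epsilon\le1/2$, since otherwise selling nothing satisfies our bounds. We first make the stage allocations insensitive to the error (Section 3.1). We then construct the noise (Section 3.2) and the history on which $M$ is run (Section 3.3).

### 3.1. Stage Allocations

For each $i,t$, take a grid consisting of $0$, $a_t$, and a progression of step $\epsilon a_t$ between them. Averaging over its offset shows that it can be chosen so that $\omega_{it}$ sums to at most $\Delta/\epsilon\le\epsilon^2$ over the interior points. The grid has at most $C/\epsilon$ points. We measure differences of distributions by
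$$\|D\|=\max_{p\in\text{grid}}|e_D(p)|+\Big(\frac1{a_t}\int_0^{a_t}e_D^2\Big)^{1/2}.$$

The next lemma gives each buyer an interim rule that does not depend on the reports. Only its joint implementation does.

**Lemma 3.1.** *For every history $h$ of length $t-1$ there are price measures $\alpha_i$ on the grids, with mass at most $1$ and atoms in $\epsilon\mathbb Z$, such that the following hold. Let $\phi_i=u_{\alpha_i}-\langle\alpha_i,\hat F_{it}\rangle$ and let $G$ be any admissible profile.*

*(a) $|\phi_i(b)-U_i(h,b)|\le6\epsilon a_t$ for all $b$.*

*(b) $\mathbb E_{G_{it}}[v\,x_{\alpha_i}(v)]\ge\mathbb E_{\hat F_{it}}[v\,X_i(h,v)]-4\epsilon a_t$.*

*(c) There is a feasible allocation rule $\tilde x^G$ with $\mathbb E_{b_{-i}\sim G_{-i,t}}\,\tilde x_i^G(b,b_{-i})=x_{\alpha_i}(b)$ for all $i$ and $b$.*

### 3.2. Noise that Preserves a Distribution

Adding noise of size $\eta$ gives Fisher information of order $\eta^{-2}$ everywhere, which is too much for short horizons. We use larger noise where the distribution is thin, and then restore the distribution by a shift of at most $4\eta$ and a fair lottery. The integrated information drops to about $\eta^{-1}$.

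**Lemma 3.2.** *Let $\nu$ be a distribution on a compact interval $I$ of length at most $2$, with mass at least $\delta>0$ at each endpoint. There are a random map $\mathcal S$ taking $x\in I$ to $(\zeta,x')\in\mathbb R\times I$ and a function $w:I\to[0,C\eta^{-2}]$ such that:*

*(a) $\mathbb E\zeta=x$ and $|\zeta-x'|\le4\eta$ for every $x$;*

*(b) if $x\sim\nu$, then $x'\sim\nu$;*

*(c) $H^2(\mathcal S_{x_1},\mathcal S_{x_2})\le\int_{x_1\wedge x_2}^{x_1\vee x_2}|s-x_1|\,w(s)\,ds$, and $\int_Iw\le C\eta^{-1}\ln(e/\delta)\ln(e/\eta)$.*

From this we build a channel that turns a bid $b$ into a *deposit* $\zeta$ and a *surrogate* $z$. It comes with a price measure $\rho$ that charges a buyer for any influence she exerts by lying.

**Lemma 3.3.** *Fix $i,t$, let $a=a_t$, and let $\alpha,\phi$ be as in Lemma 3.1. There are a random map $\mathcal K$ taking $b\in[0,a]$ to $(\zeta,z)\in\mathbb R\times[0,a]$ and a price measure $\rho$, with mass at most $\epsilon$ and density at most $C/(\epsilon a)$, such that the following hold for all $v,b$ and all admissible $F,G$. Here $\mathcal K_F$ is the output law when $b\sim F$.*

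*(a) $\mathbb E\zeta=\phi(b)$, $\ |\zeta-\phi(z)|\le5\epsilon$, and $\mathbb E(\zeta-\phi(z))^2\le C(\epsilon^2a+\eta\min\{\eta,a\})$.*

*(b) If $b\sim F$, the law of $z$ is within $C\epsilon^2a$ of $\hat F_{it}$ in total variation.*

*(c) $\mathrm{TV}(\mathcal K_F,\mathcal K_G)\le C\min\{\epsilon^2a,\ \|F-G\|/\epsilon^2\}$.*

*(d) $H^2(\mathcal K_v,\mathcal K_b)\le\Lambda R_\rho(v,b)$, where $\Lambda=C_0J^2/(\epsilon\eta)$ and $C_0\ge1$ is an absolute constant.*

Only finitely many measures $\alpha$ can occur, so the channels depend measurably on the history.

### 3.3. The Surrogate History

The *state* $s_t$ lists all pairs $(\zeta_{j\tau},z_{j\tau})$ with $\tau\le t$, and the *surrogate history* $h_t$ lists their second coordinates. At stage $t$, Lemmas 3.1 and 3.3 applied to $h_{t-1}$ give $\alpha_{it}$, $\phi_{it}$, $\rho_{it}$ and a channel for each buyer. The bids pass through these channels independently. The evolution of the state does not use the reports. Let $P^F$ and $\mathbb E^F$ refer to its law when the bids are drawn from $F$.

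The gap between deposits and surrogates is recorded in a ledger
$$L_{it}=\sum_{\tau\le t}\big(\zeta_{i\tau}-\phi_{i\tau}(z_{i\tau})\big).$$
Buyer $i$ is *active* at stage $t$, written $\chi_{it}=1$, if $L_{i\tau}\ge-5\epsilon J$ for all $\tau<t$. Otherwise $\chi_{it}=0$. An inactive buyer's bids still enter the state.

**Lemma 3.4.** *For admissible $F$, the law of $h_T$ under $P^F$ is within $C\epsilon$ of $\prod_{i,t}\hat F_{it}$ in total variation, and $P^F[\chi_{iT}=0]\le C\Delta$ for each $i$.*

## 4. Robust Bank Account Mechanism

Buyer $i$ will face the price measure
$$\mu_{it}=\chi_{it}\alpha_{it}+\rho_{it},$$
which is a function of $s_{t-1}$. Charging her its expected utility under her reported distribution makes her indifferent to the state, provided that the report is true. It remains to make a true report optimal.

### 4.1. Misreports of the Distribution

We need a scoring rule that is strongly convex in $\|\cdot\|$ and can be implemented with little supply.

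**Lemma 4.1.** *For each $i,t$ there is a nonnegative quadratic form $Q_{it}$ with $\|D\|^2\le CJa_tQ_{it}(D)$. For each admissible $G$ there is a signed measure $\nabla_{it}^G$ such that, for all $F$,*
$$Q_{it}(F-\hat F_{it})=Q_{it}(G-\hat F_{it})+\langle\nabla_{it}^G,F-G\rangle+Q_{it}(F-G). \tag{3}$$
*One measure of mass at most $CJ\Delta$ dominates every $|\nabla_{it}^G|$, and $Q_{it}(G-\hat F_{it})\le CJ\Delta^2a_t$.*

A quadratic score can only offset gains of second order. We remove the first-order gain by a hedge, which cancels the dependence of the average of $\mu_{it}$ on buyer $i$'s distribution. For reports $G$, let
$$m_{it}^G=\mathbb E^G\mu_{it},\qquad \hat m_{it}=\mathbb E^{(\hat F_i,G_{-i})}\mu_{it}.$$
Note that $\hat m_{it}$ does not depend on $G_i$. Let $\kappa=C_1J\Lambda$ for a large absolute constant $C_1$.

**Lemma 4.2.** *There is a measure $\beta_{it}$ of mass at most $C\epsilon J^4$, independent of the reports, such that for all admissible $G$ the* side market
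$$\pi_{it}^G=\beta_{it}+\hat m_{it}-m_{it}^G+\kappa\nabla_{it}^{G_{it}}$$
*satisfies $0\le\pi_{it}^G\le2\beta_{it}$.*

### 4.2. Allocations and Payments

For a history $h$ of length $t$, let $\bar\xi_i(h)=\min\{\xi_i(h),\sum_{\tau>t}a_\tau\}\in[0,1]$. We temporarily allow the total allocation to exceed one.

**Definition 4.3 (Unscaled Mechanism).** *Collect reports $G$. At stage $1$, pay buyer $i$ an opening credit $\bar\xi_i(\emptyset)+C_2\epsilon J^4$, where $C_2$ is a large absolute constant. At stage $t$, given bids $b$, update the state and let $\nu_{it}=\mu_{it}+\pi_{it}^G$. Allocate*
$$x_{it}=\chi_{it}\,\tilde x_i^G(b)+x_{\rho_{it}+\pi_{it}^G}(b_i),$$
*and charge $b_ix_{it}-r_{it}$, where*
$$\begin{aligned}
r_{it}&=u_{\nu_{it}}(b_i)-\langle\nu_{it},G_{it}\rangle+c_{it}(G_{it})+\chi_{it}\big(\zeta_{it}-\phi_{it}(b_i)+y_{it}\big),\\
c_{it}(G_{it})&=\langle\beta_{it}+\hat m_{it},\,G_{it}-\hat F_{it}\rangle+\kappa\,Q_{it}(G_{it}-\hat F_{it}),\\
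y_{it}&=\bar\xi_i(h_t)-\mathbb E_{z_{-i}}\,\bar\xi_i(h_{t-1},z_{it},z_{-i}).
\end{aligned}$$
*In the last line, $z_{-i}$ is produced by the current channels from bids drawn from $G_{-i,t}$.*

A truthful buyer's stage utility is $r_{it}$. Its last term is a fair lottery. This lottery does not affect incentives, but it makes her realized utility follow the balance of $M$ along the surrogate history.

**Lemma 4.4.** *The unscaled mechanism satisfies the incentive conditions of Definition 2.2 under every discounting.*

The proof compares three quantities. A false report at total distance $d$ from the truth lets the buyer gain from steering the state. After paying for her false bids through $\rho$, she keeps at most $C\Lambda d^2$. The score costs her at least that much.

**Lemma 4.5.** *The unscaled mechanism is ex-post IR. For every admissible $F$, its revenue is at least $\mathrm{Rev}(M,\hat F)-Cn\epsilon J^4$.*

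### 4.3. Final Mechanism

**Theorem 4.6.** *For all $n$, $T$ and all estimates and bands as in Assumption 2.1, there is a mechanism that is robust under every discounting and has loss at most*
$$C\,n\,\min\{\Delta^{1/3}T^{1/6},\Delta^{1/4}\}\,\ln^4(1/\Delta).$$

*Proof.* The unscaled mechanism allocates at most $1+Cn\epsilon J^4$ in each stage. Divide all allocations and payments by this fixed number. The result is feasible, and incentives and ex-post IR are unchanged. Since $\mathrm{Rev}(M,\hat F)\le1$, the bound of Lemma 4.5 still holds with a larger $C$. Taking $M$ within $\epsilon$ of optimal gives revenue at least $\mathrm{OPT}(\hat F)-Cn\epsilon J^4$ under every admissible $F$.

With the reports fixed at $F$, this mechanism is DIC and ex-post IR for $F$. Hence $\mathrm{OPT}(F)\ge\mathrm{OPT}(\hat F)-Cn\epsilon J^4$. Assumption 2.1 is symmetric in $F$ and $\hat F$, so also $\mathrm{OPT}(\hat F)\ge\mathrm{OPT}(F)-Cn\epsilon J^4$. ∎

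## 5. A Matching Lower Bound

### 5.1. The Instance

Let $T\ge3$, let $\Delta$ be sufficiently small, and set
$$K=\min\{T-2,\lfloor\Delta^{-1/2}\rfloor\},\qquad\sigma=(\Delta\sqrt K)^{1/3},\qquad B=256J,\qquad w=\sigma/\sqrt{BK}.$$
Then $\sigma=\Theta(\epsilon)$, $Kw\le1$ and $w\le\sigma/16$. There are two buyers and $K+2$ stages.

| Stage | Value of buyer 1 | Value of buyer 2 | $a_t$ |
|---|---|---|---|
| $0$ | $0$ | $2+j$, with $j\in\{0,1\}$ | $3$ |
| $t=1,\dots,K$ | $1/K+w\,r_t$, with $r_t\in[0,1]$ | $0$ | $1/K+w$ |
| $K+1$ | $1+\theta$ or $1+\theta+\sigma$ | $3$ or $11$ | $11$ |

All choices are uniform and independent. Call this profile $F^\theta$. The seller knows everything except $\theta\in[0,\Delta]$, and his estimate is $F^0$. Both Assumption 2.1 and the coupling assumption of Deng et al. (2020) hold.

To reach $n$ buyers and $T$ stages, add buyers with value zero, and stages of total scale at most $1$ in which all values are zero. This changes nothing: ex-post IR prevents the seller from earning from such buyers, and payments in such stages can be moved to the other stages. The total scale lies between $1$ and $17$, so we do not normalize it.

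### 5.2. Conflict between Revenue and Incentives

We call the play after buyer 2 bids $2+j$ *branch $j$*. Fix a deterministic mechanism for $F^\theta$, and let $p$ be the overall probability that buyer 1 receives the last item. In branch 1, let $x_t$ be her allocation at stage $t\le K$, and let $X$ be her expected last-stage allocation given $r_1,\dots,r_K$. Put
$$\lambda=\frac1K\sum_{t=1}^K\mathbb E[1-x_t],\qquad Z=w\sum_{t=1}^K\big(r_t-\tfrac12\big).$$

A good mechanism must sell the middle items, and it must use buyer 1's surplus $Z$ from them to finance her rent on the last item. Her average share of the last item is fixed by the rent that buyer 2 earned at stage 0.

**Lemma 5.1.** *If the mechanism is DIC and ex-post IR for $F^\theta$ and earns at least $\mathrm{OPT}(F^\theta)-\sigma/(300B)$, then*
$$\lambda\le\frac{\sigma}{100B},\qquad\mathbb E[XZ]\ge\frac{\sigma}{20B},\qquad\Big|p-\frac7{16}\Big|\le3\sigma.$$

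The first two inequalities mean that buyer 1 can cheaply raise her share of the last item by overbidding. A buyer with a higher $\theta$ wants a larger share, so a truthful mechanism has to give it to her.

**Lemma 5.2.** *If a robust mechanism satisfies the first two inequalities of Lemma 5.1 after every report $F^\theta$, then $p(\Delta)-p(0)\ge8\sigma$.*

**Theorem 5.3.** *There are absolute constants $c,\Delta_0>0$ such that, for all $n\ge2$, $T\ge3$ and $\Delta\le\Delta_0$, there is an instance on which every robust mechanism has loss at least*
$$c\,\min\{\Delta^{1/3}T^{1/6},\Delta^{1/4}\}\big/\ln(1/\Delta).$$

*Proof.* Averaging over the seller's coins preserves robustness and revenue. If the loss were at most $\sigma/(300B)$, Lemma 5.1 would give $p(\Delta)-p(0)\le6\sigma$, contradicting Lemma 5.2. ∎

## 6. Conclusion

We determined the cost of estimation error in dynamic auctions with a fixed number of competing buyers, up to logarithmic factors and for every horizon of at least three stages. One report per buyer restores exact truthfulness, however patient the buyers are.

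The logarithmic factors and the dependence on $n$ remain open. Our reduction starts from a near-optimal auction for the estimate and does not address the cost of computing one. It would also be interesting to know whether the same rate holds when buyers learn their own distributions gradually.

# Appendix

## A. Helper Lemmas

*Proof of Lemma 2.3.* Let $g(b)=\mathbb E_{v_{-i}}\xi_i(h,b,v_{-i})$. A buyer with value $v$ who bids $b$ and is truthful afterwards obtains $g(b)+(v-b)X_i(h,b)$. By DIC this is at most $g(v)$. So $g$ is convex with subgradient $X_i(h,\cdot)$, and $\mathbb Eg(v)=\xi_i(h)$ fixes the constant. ∎

**Lemma A.1 (Strassen, 1965).** *Let $\nu_1,\nu_2$ be compactly supported distributions on $\mathbb R$ with equal means and $\int(x-p)^+d\nu_1\le\int(x-p)^+d\nu_2$ for all $p$. Then some Markov kernel carries $\nu_1$ to $\nu_2$ and has mean $x$ at $\nu_1$-almost every $x$.*

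The next lemma is a form of the approximate chain rule for Hellinger distance (see Jayram, 2009). We include a direct proof.

**Lemma A.2.** *Let $s_1,\dots,s_\tau$ be a growing history adapted to a filtration $(\mathcal F_t)$ under $P$, and let $P_t$ be the law of $s_t$ given $\mathcal F_{t-1}$. Let $P'$ be a law with transition kernels $P'_t(\cdot\mid s_{t-1})$. For every $Y=Y(s_\tau)\in[0,1]$ and $\gamma>0$,*
$$\mathbb E_PY-\mathbb E_{P'}Y\le\gamma+\frac2\gamma\,\mathbb E_P\sum_{t\le\tau}H^2(P_t,P'_t).$$

*Proof.* We may assume $\gamma\le1$. Let $V_t=\mathbb E_{P'}[Y\mid s_t]$, computed from the kernels. Let $f(x)=x-\gamma x^2$, so that $|f'|\le1$ on $[0,1]$.

Condition on $\mathcal F_{t-1}$. Let $W=V_t-V_{t-1}$, let $q,q'$ be densities of $P_t,P'_t$, and let $H=H(P_t,P'_t)$. We have $\int Wq'=0$, $|W|\le1$, and
$$q-q'=2\sqrt q\,(\sqrt q-\sqrt{q'})-(\sqrt q-\sqrt{q'})^2.$$
By Cauchy–Schwarz, $|\int Wq|\le2H(\int W^2q)^{1/2}+H^2$. Therefore
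$$\int f(V_t)\,q-f(V_{t-1})\le\Big|\int Wq\Big|-\gamma\int W^2q\le(1+1/\gamma)H^2.$$
Sum over $t$, and use $f(V_\tau)\ge Y-\gamma$ and $f(V_0)\le\mathbb E_{P'}Y$. ∎

We also use the coupling bound for histories. If two sets of transition kernels are always within total variation $\delta_t$ at step $t$, the laws of the histories are within $\sum_t\delta_t$.

## B. Omitted Proofs of Section 3

Throughout, $N$ has density $f_0(x)=\cos^2(\pi x/2)$ on $[-1,1]$. The functions $\sqrt{f_0}$ and $f_0'$ are Lipschitz on $\mathbb R$.

### B.1. Proof of Lemma 3.1

The grid cuts $[0,a_t]$ into cells $[p,p')$, the last one closed. Replace each bid by a *proxy* drawn from $\hat F_{it}$ conditioned on the bid's cell. If the cell has mass zero, use its left endpoint. Let $X^c(b)$ be the mean of $X_i(h,\cdot)$ at the proxy of $b$. This is a nondecreasing step function. Define $\alpha_i$ by letting $x_{\alpha_i}$ be $(X^c-\epsilon)^+$ rounded down to a multiple of $\epsilon$. Then $|x_{\alpha_i}-X^c|\le2\epsilon$.

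(a) The cells have length at most $\epsilon a_t$, and the oscillations of $X_i(h,\cdot)$ on them sum to at most $1$. So $\int|x_{\alpha_i}-X_i(h,\cdot)|\le3\epsilon a_t$. Centering at most doubles this error.

(b) By the choice of grid, the laws of the cell under $G_{it}$ and $\hat F_{it}$ are within $\epsilon^2$ in total variation. Writing $\underline v$ for the left endpoint of the cell of $v$,
$$\mathbb E_G[v\,x_{\alpha_i}(v)]\ge\mathbb E_{\hat F}[\underline v\,X^c(v)]-3\epsilon a_t=\mathbb E_{\hat F}[\underline v\,X_i(h,v)]-3\epsilon a_t,$$
and $\underline v\ge v-\epsilon a_t$.

(c) Run the stage rule of $M$ on the proxies. Under $G_{-i,t}$, the other proxies are jointly within $n\epsilon^2\le\epsilon$ of $\hat F_{-i,t}$. So a bid $b$ receives at least $(X^c(b)-\epsilon)^+\ge x_{\alpha_i}(b)$ in expectation. Multiply buyer $i$'s allocation by the factor in $[0,1]$ that gives equality. ∎

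### B.2. Proof of Lemma 3.2

*The noise scale.* Define a measure on $I$ by
$$m(dx)=\frac{\nu(dx)}{\nu[x,\infty)}+\frac{\nu(dx)}{\nu(-\infty,x]}.$$
For $x\sim\nu$, each denominator is at least $\delta$, and it is at most $q$ with probability at most $q$. Hence $m(I)\le2\ln(e/\delta)$.

For $x\in\mathbb R$, let $r(x)$ be the largest $r$ with
$$r\cdot\min\{1,\ m((x-r,x+r))\}\le\eta.$$
Then $r\ge\eta$, with equality at the endpoints of $I$, where $m$ has atoms of mass at least $1$. The function $r$ is $1$-Lipschitz, because a radius that is feasible at $x_1$ is feasible at $x_2$ after subtracting $|x_1-x_2|$.

The radius $2r(s)$ is infeasible at $s$. Therefore
$$\frac1{r(s)^2}\le\frac2\eta\cdot\frac{m\big((s-2r(s),s+2r(s))\big)}{r(s)}\le\frac2\eta\int\frac{m(dx)}{\max\{\eta,|s-x|/2\}}.$$
Integrating over $s\in I$ shows that $w=C/r^2$ satisfies the stated bounds.

*The signal.* Put $y=x+r(x)N/2$. The output will be a random function of $y$, so it suffices to prove the Hellinger bound for $y$.

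The square root of the density of $x+rN/2$ has derivatives in $x$ and $r$ of $L^2$ norm at most $C/r$. Together with $H^2\le2$, this bounds $H^2$ by $C\min\{1,(x_1-x_2)^2/r(x_1)^2\}$. For $|s-x_1|\le r(x_1)/2$ we have $r(s)\le3r(x_1)/2$. So the integral in (c) dominates this bound once the constant in $w$ is large enough.

*Comparison with $\nu$.* Let $x\sim\nu$ and fix $p$. Write $r=r(p)$ and $I_p=(p-r,p+r)$. The Jensen gap $\mathbb E[(y-p)^+\mid x]-(x-p)^+$ vanishes unless $|x-p|<r(x)/2$. In that case $r(x)<2r$ by the Lipschitz property, so $x\in I_p$ and the gap is at most $r$. We claim that
$$r\,\nu(I_p)\le2\eta\,\nu[p-2\eta,\infty).$$
This is clear if $r\le2\eta$. Otherwise $m(I_p)\le\eta/r<1/2$, and
$$\nu(I_p)\le m(I_p)\,\nu(p-r,\infty)\le\frac\eta r\big(\nu(I_p)+\nu[p,\infty)\big),$$
which gives the claim. The right side of the claim is at most $\int_{p-4\eta}^p\nu[s,\infty)\,ds$. Hence, for all $p$,
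$$\mathbb E(y-4\eta-p)^+\le\mathbb E(x-p)^+,\qquad\mathbb E(p-y-4\eta)^+\le\mathbb E(p-x)^+, \tag{4}$$
where the second inequality follows by symmetry.

*Restoring $\nu$.* Obtain $y'$ by moving $y$ a distance $4\eta$ toward a point $c$, stopping if it reaches $c$. By continuity we can fix $c$ so that $\mathbb Ey'=\mathbb Ex$ when $x\sim\nu$.

For $p\ge c$, the first part of (4) reads $\mathbb E(y'-p)^+\le\mathbb E(x-p)^+$. For $p\le c$, the second reads $\mathbb E(p-y')^+\le\mathbb E(p-x)^+$, which is the same condition because the means agree. Lemma A.1 gives a kernel $y'\mapsto x'$ with $x'\sim\nu$. Outside a null set of $y'$, it has $x'\in I$ and $\mathbb E[x'\mid y']=y'$. There we set $\zeta=x'+y-y'$.

On the null set, let $\zeta=y$ and let $x'$ be the point of $I$ nearest to $y$. Since $r(x)$ is at most $\eta$ plus the distance from $x$ to either endpoint, $|\zeta-x'|\le\eta/2$. In both cases $\mathbb E[\zeta\mid y]=y$. This proves (a) and (b). ∎

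### B.3. Proof of Lemma 3.3

The function $\phi$ is nondecreasing and $1$-Lipschitz, with $|\phi|\le a$.

*Case $a\le\eta$.* Let $\zeta=\pm2\eta$ with probabilities $(2a\pm\phi(b))/(4\eta)$, and let $\zeta=0$ otherwise. Draw $z\sim\hat F_{it}$ independently. Parts (a) and (b) are immediate. Both varying probabilities are at least $a/(4\eta)$, so $H^2(\mathcal K_v,\mathcal K_b)\le(v-b)^2/(8a\eta)$. Thus (d) holds when $\rho$ has constant density $\epsilon/a$.

*Case $a>\eta$.* Let $\ell=\max\{\eta,\epsilon\sqrt a\}\le\epsilon$ and $x=\phi(b)+\ell N$. This lies in $I=[\phi(0)-\ell,\phi(a)+\ell]$. Let $\nu_0$ be the law of $x$ when $b\sim\hat F_{it}$. Let $\delta=\epsilon^2a\ge\Delta$, and let $\nu$ be $(1-2\delta)\nu_0$ plus an atom of mass $\delta$ at each endpoint.

Apply Lemma 3.2 to $x$ to obtain $(\zeta,x')$. Draw $z$ from the posterior proportional to $f_0((x'-\phi(z))/\ell)\,\hat F_{it}(dz)$. If this measure is zero, take the least $z$ with $|x'-\phi(z)|\le\ell$.

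Then $|\zeta-\phi(z)|\le4\eta+\ell\le5\ell$, which gives (a). If $b\sim\hat F_{it}$, the law of $x'$ is within $4\delta$ of $\nu_0$, so the law of $z$ is within $4\delta$ of $\hat F_{it}$. Part (b) now follows from (c), which is proved below.

For (d), let $\bar w(s)=\mathbb E\,w(s+\ell N)$. By joint convexity, Lemma 3.2(c) and the substitution $s=\phi(p)$,
$$H^2(\mathcal K_v,\mathcal K_b)\le\int_{v\wedge b}^{v\vee b}|p-v|\,\bar w(\phi(p))\,x_\alpha(p)\,dp.$$
Let $\rho$ have density $\bar w(\phi(p))x_\alpha(p)/\Lambda$. Its mass is at most $\int_Iw/\Lambda\le CJ^2/(\eta\Lambda)$, which is at most $\epsilon$ for large $C_0$. By (1), its density is at most $C/(\eta^2\Lambda)\le C/\epsilon\le C/(\epsilon a)$.

*Part (c).* In both cases, any event about the output has probability $g(\phi(b))$ for some $g$ with
$$|g'|\le C/\eta,\qquad|g''|\le C/(\epsilon^2a).$$
In the first case $g$ is affine. In the second it is the convolution of a $[0,1]$-valued function with the density of $\ell N$.

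Since $\int|F-G|\le2\Delta a$, the probabilities under $F$ and $G$ differ by at most $C\Delta a/\eta=C\epsilon^2a$. Moreover, $g\circ\phi$ is a constant plus $u_\mu$ for the signed measure
$$\mu(dp)=g'(\phi(p))\,\alpha(dp)+g''(\phi(p))\,x_\alpha(p)^2\,dp.$$
So the difference equals $\int e_{F-G}\,d\mu$, whose absolute value is at most $C\|F-G\|/\epsilon^2$. ∎

### B.4. Proof of Lemma 3.4

By Lemma 3.3(b) and the coupling bound, the distance is at most $Cn\epsilon^2\le C\epsilon$.

Let $W_t=L_{it}-L_{i,t-1}$, so $|W_t|\le5\epsilon$. The function $\phi_{it}$ has mean zero under $\hat F_{it}$. Hence Lemma 3.3(a,b) gives
$$|\mathbb E[W_t\mid s_{t-1}]|\le\Delta a_t+C\epsilon^2a_t.$$
Combine this with the second moment bound, (1), and $e^{-x}\le1-x+x^2$ for $|x|\le1$. We obtain $\mathbb E[e^{-W_t/(5\epsilon)}\mid s_{t-1}]\le e^{k_t}$ for fixed numbers $k_t\ge0$ with $\sum_tk_t\le C$. The maximal inequality for nonnegative supermartingales gives
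$$P^F\big[\min_tL_{it}<-5\epsilon J\big]\le e^{C-J}\le C\Delta.\qquad∎$$

## C. Omitted Proofs of Section 4

We fix buyer $i$ and drop her index where possible.

### C.1. Proof of Lemma 4.1

Let $a=a_t$. List the grid as $p_0\le\dots\le p_{2^k}$, repeating $a$ as needed, with $k+1\le CJ$. For each level $l\le k$, consider the intervals $[p_{j2^l},p_{(j+1)2^l}]$, which tile $[0,a]$. Summing over the intervals $[p,q]$ of all levels, define
$$Q(D)=\frac1a\sum_{[p,q]}\big(e_D(p)-e_D(q)\big)^2+\frac1{a^2}\int_0^ae_D^2.$$
We have $e_D(a)=0$, and each $[p_j,a]$ is tiled by at most $k+1$ of these intervals. Cauchy–Schwarz gives $\|D\|^2\le CJaQ(D)$.

Let $e=e_{G-\hat F_t}$. Expanding the square gives (3) with
$$\nabla^G=\frac2a\sum_{[p,q]}\big(e(p)-e(q)\big)(\delta_p-\delta_q)+\frac2{a^2}\,e(s)\,ds,$$
where $\delta_p$ is the unit mass at $p$. We have $|e|\le\Delta a$ and $|e(p)-e(q)|\le\int_p^q\omega$. These bounds do not depend on $G$, and the latter sum to at most $\Delta a$ on each level. The last two claims follow. ∎

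### C.2. Proof of Lemma 4.2

Every $\mu_t$ lies between zero and a fixed measure $\bar\mu$ with unit atoms on the grid and density $C/(\epsilon a_t)$. Its mass is at most $C/\epsilon$. By Lemma 3.3(c), the laws $P^G$ and $P^{(\hat F_i,G_{-i})}$ are within $C\epsilon^2$. So $|\hat m_t-m_t^G|\le C\epsilon^2\bar\mu$.

Let $\beta_t$ be $C\epsilon^2\bar\mu$ plus $\kappa$ times the dominating measure of Lemma 4.1. Its mass is at most $C\epsilon+C\kappa J\Delta\le C\epsilon J^4$, because $\Delta=\epsilon^2\eta$. ∎

### C.3. Proof of Lemma 4.4

Let the other buyers be truthful, so that $G_{-i}=F_{-i}$. Condition on the past and on buyer $i$'s value $v$ and bid $b$. Her expected allocation is $x_{\nu_t}(b)$ by Lemma 3.1(c), and the last term of $r_t$ has mean zero. By (2), her expected stage utility is
$$u_{\nu_t}(v)-\langle\nu_t,G_t\rangle+c_t(G_t)-R_{\nu_t}(v,b). \tag{5}$$
This is maximized at $b=v$. If her report is true, the maximum has mean $c_t(F_t)$ in every state. So truthful bidding is optimal after every history and under every discounting.

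Now consider any report $G_i$ and any bidding strategy, and let $P$ be the resulting law. A discounted utility is a nonnegative combination of partial sums over $t\le\tau$. It therefore suffices to show that she gains nothing in each such sum.

Let $D_t=F_t-G_t$. Her value is independent of $s_{t-1}$. Using (3) and the definitions of $\pi_t^G$ and $c_t$, the mean of (5) is
$$\begin{aligned}
&\langle\mathbb E_P\mu_t+\pi_t^G,D_t\rangle+c_t(G_t)-\mathbb E_PR_{\nu_t}\\
&\qquad=c_t(F_t)+\langle\mathbb E_P\mu_t-m_t^G,D_t\rangle-\kappa Q_t(D_t)-\mathbb E_PR_{\nu_t}.
\end{aligned}$$
With all sums over $t\le\tau$, put
$$Y=\sum_t\langle\mu_t,D_t\rangle,\qquad d=\sum_t\|D_t\|,\qquad\mathcal R=\mathbb E_P\sum_tR_{\rho_t}(v_t,b_t).$$
Since $\nu_t\ge\rho_t$, her gain is at most
$$(\mathbb E_PY-\mathbb E^FY)+(\mathbb E^FY-\mathbb E^GY)-\kappa\sum_tQ_t(D_t)-\mathcal R. \tag{6}$$

The bounds on the mass and density of $\rho_t$ give
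$$|\langle\rho_t,D_t\rangle|\le\Big(\epsilon\int e_{D_t}^2\,d\rho_t\Big)^{1/2}\le C\|D_t\|.$$
Also $|\langle\alpha_t,D_t\rangle|\le\|D_t\|$. Thus $|Y|\le C_3d$ for an absolute constant $C_3$, and we may assume $d>0$.

For the first difference in (6), the transitions of $P$ and $P^F$ differ only in feeding $b_t$ or $v_t$ to buyer $i$'s channel. By joint convexity and Lemma 3.3(d), their squared Hellinger distances have expected sum at most $\Lambda\mathcal R$ under $P$. Apply Lemma A.2 to $\frac12+Y/(2C_3d)$ with $\gamma=4C_3d\Lambda$. This gives
$$\mathbb E_PY-\mathbb E^FY\le8C_3^2\Lambda d^2+\mathcal R.$$

For the second difference, Lemma 3.3(c) shows that the laws of $s_\tau$ under $P^F$ and $P^G$ are within $Cd/\epsilon^2$. Since $\Lambda\ge\epsilon^{-2}$,
$$\mathbb E^FY-\mathbb E^GY\le C\Lambda d^2.$$

Finally, Cauchy–Schwarz and Lemma 4.1 give
$$d^2\le\sum_t\|D_t\|^2/a_t\le CJ\sum_tQ_t(D_t).$$
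So (6) is at most $(CJ\Lambda-\kappa)\sum_tQ_t(D_t)$, where $C$ does not depend on $C_1$. This is nonpositive for large $C_1$. ∎

### C.4. Proof of Lemma 4.5

*Participation.* We use three bounds:

- $u_{\alpha_t}(b)-\langle\alpha_t,G_t\rangle-\phi_t(b)\ge-\Delta a_t$;
- $\rho_t+\pi_t^G$ has mass at most $C\epsilon J^4$;
- $|c_t(G_t)|\le C\epsilon J^4a_t$, by Lemmas 4.1 and 4.2.

Together they give
$$r_t\ge\chi_t(\zeta_t+y_t)-C\epsilon J^4a_t. \tag{7}$$

By Lemma 2.3 and $U\ge-a_t$, every history $h$ of length $t-1$ satisfies
$$\mathbb E_{z_{-i}\sim\hat F_{-i,t}}\,\bar\xi(h,z,z_{-i})\le\min\Big\{\xi(h)+U(h,z),\ \sum_{t'>t}a_{t'}\Big\}\le\bar\xi(h)+U(h,z).$$
Replacing $\hat F_{-i,t}$ by the law used in $y_t$ changes the left side by at most $Cn\epsilon^2a_t\le C\epsilon a_t$, by Lemma 3.3(b). With Lemma 3.1(a), we obtain
$$\zeta_t+y_t\ge\bar\xi(h_t)-\bar\xi(h_{t-1})+(L_t-L_{t-1})-C\epsilon a_t.$$

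The active stages form an initial segment $1,\dots,\tau$, and $L_\tau\ge L_{\tau-1}-5\epsilon\ge-5\epsilon J-5\epsilon$. Summing (7) therefore gives
$$\sum_tr_t\ge-\bar\xi(\emptyset)-C\epsilon J^4$$
for every realization. The opening credit covers this when $C_2$ is large.

*Revenue.* Under truthful play, (5) shows that buyer $i$'s expected utility is her opening credit plus $\sum_tc_t(F_t)$. This is at most $\xi_i(\emptyset)+C\epsilon J^4$. By Lemmas 3.4 and 3.1(b), her expected welfare is at least
$$\mathbb E\sum_t\chi_tv_t\,x_{\alpha_t}(v_t)\ge\mathbb E^F\sum_t\mathbb E_{v\sim\hat F_t}[v\,X_i(h_{t-1},v)]-C\epsilon.$$
The sum on the right is a $[0,1]$-valued function of $h_T$. By Lemma 3.4, its mean is within $C\epsilon$ of her welfare in $M$ under $\hat F$. Subtract utility from welfare and sum over buyers. ∎

## D. Omitted Proofs of Section 5

### D.1. Proof of Lemma 5.1

Let $V\le2$ be the expected total value of the middle items. For a mechanism on stages $1,\dots,K+1$, let $S$ be its expected welfare minus buyer 1's expected utility. Let $S^0$ be the supremum of $S$ over DIC and ex-post IR mechanisms on these stages that give buyer 2 zero expected utility. Put
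$$m=1+\theta-\sigma\in[\tfrac12,1],\qquad S^*=V+\tfrac{47}8+\tfrac{3m}8+\tfrac\sigma2.$$

**Step 1: a lower bound on the optimum.** At each middle stage, sell to buyer 1 at her bid $b$ if $b\ge1/K$. Whatever she bids, add $(b-1/K)^+-w/2$ to a counter $\tilde Z$. Stop both the sales and the counter once $|\tilde Z|>\sigma/16$.

Then $|\tilde Z|\le\sigma/8$ always, and $\tilde Z$ is a martingale under truthful bidding. By Hoeffding's maximal inequality,
$$\Pr\Big[\max_{k\le K}\Big|w\sum_{t\le k}\big(r_t-\tfrac12\big)\Big|>\frac\sigma{16}\Big]\le2\exp\Big(-\frac{2\sigma^2}{256Kw^2}\Big)=2\Delta^2. \tag{8}$$
So stopping loses at most $4\Delta^2$ of welfare. Truthful bidding in these stages is optimal whenever buyer 1's expected last-stage utility is a constant plus $\tilde Z$. We use two such endings. In both, buyer 2 wins the last item if she bids $11$.

*First ending.* Buyer 2 pays $11$ if she wins. Otherwise the item is offered to buyer 1 at price $1+\theta$. In either case buyer 1 is paid $\sigma/8+\tilde Z\ge0$. This shows
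$$S^0\ge V+6-\sigma. \tag{9}$$

*Second ending.* Let $s=\frac12-4\tilde Z/\sigma\in[0,1]$, and suppose buyer 2 bids below $11$. Buyer 1 wins if she bids at least $1+\theta+\sigma$. If she does not, she gets $1-s$ provided she bids at least $1+\theta$, and buyer 2 gets $s$ provided she bids at least $3$. This rule is monotone, and we charge its Myerson payments.

Given $\tilde Z$, buyer 1's expected utility is $\sigma(1-s)/4=\sigma/8+\tilde Z$. Buyer 2's is $2s$, which has mean $1$. The last stage has expected welfare $\frac{47}8+\frac38(1+\theta)+\frac\sigma4$. So $S\ge S^*-4\Delta^2$.

At stage 0, sell to buyer 2 at her bid $b$ if $b\ge2$. With probability $(b-2)^+$, continue with the mechanism that has the second ending. Otherwise continue with a mechanism approaching $S^0$. This is DIC and ex-post IR, and it shows
$$2\,\mathrm{OPT}(F^\theta)\ge4+S^0+S^*-4\Delta^2. \tag{10}$$

**Step 2: buyer 2's constraints.** In branch $j$ of the given mechanism, define:

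- $g_j$, buyer 2's stage-0 allocation, and $u_j$, her expected total utility;
- $q_j$ and $y_j$, the probabilities that she receives the last item and has value $11$ or $3$, respectively;
- $p_j$, the probability that buyer 1 receives the last item;
- $S_j$, the expected welfare after stage 0 minus buyer 1's expected total utility.

Lemma 2.3 and ex-post IR give $u_j\ge8y_j$ and $u_0+g_0\le u_1\le u_0+1$. Therefore
$$2\,\mathrm{Rev}=2g_0+3g_1+S_0+S_1-u_0-u_1\le4+S_0+S_1-2u_0, \tag{11}$$
and $8(y_1-\frac18)^+\le u_0$.

**Step 3: branch 1.** Given $r_1,\dots,r_K$, let $\xi$ be buyer 1's balance. Let $X_L,X_H$ be her interim last-stage allocations at her two values, so $X=(X_L+X_H)/2$. Lemma 2.3 and ex-post IR give $\xi\ge\frac\sigma2X_L$. Define
$$\psi=\xi-\tfrac\sigma2X_L+\tfrac\sigma2\big|X_H-\tfrac12\big|\ge0.$$
Then
$$\big|\xi-\sigma X+\tfrac\sigma4\big|\le\psi,\qquad\tfrac\sigma2X_H-\xi\le\tfrac\sigma2-\sigma X-\psi+\tfrac{3\sigma}2\big(X_H-\tfrac12\big)^+. \tag{12}$$

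Let $\delta_1=\frac12-q_1\ge0$, $\delta_2=1-p_1-q_1-y_1\ge0$ and $\delta_3=y_1-\frac18$. Then $p_1=\frac38+\delta_1-\delta_2-\delta_3$. The allocation $X_H$ can exceed $\frac12$ only by taking the item when buyer 2 has value $11$, so $\mathbb E(X_H-\frac12)^+\le2\delta_1$.

Each middle value is at least $1/K$. Using (12),
$$\begin{aligned}
S_1&\le V-\lambda+11q_1+3y_1+(1+\theta)p_1+\mathbb E\big[\tfrac\sigma2X_H-\xi\big]\\
&\le S^*-\lambda-\mathbb E\psi-(11-m-3\sigma)\delta_1-m\delta_2+(3-m)\delta_3.
\end{aligned}$$
By Step 2, $(3-m)\delta_3\le8\delta_3^+-2|\delta_3|\le u_0-2|\delta_3|$. Hence
$$S_1\le S^*+u_0-\Gamma,\qquad\Gamma=\lambda+\mathbb E\psi+\tfrac12\big|p_1-\tfrac38\big|.$$
Combine this with (10), (11) and the revenue assumption. For small $\Delta$,
$$\Gamma+\big[S^0-(S_0-u_0)\big]\le\frac{2\sigma}{300B}+4\Delta^2\le\frac\sigma{100B}. \tag{13}$$

**Step 4: branch 0.** Modify branch 0 by keeping buyer 1's allocations and total payment. Keep buyer 2's allocation only when she bids $11$ at the last stage, and charge her $11$ per unit and nothing else. The result is DIC and ex-post IR and leaves her zero utility. So $S^0\ge S_0-3y_0\ge S_0-u_0$.

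Both terms on the left of (13) are therefore nonnegative, and each is at most $\sigma/(100B)$. In particular,
$$\lambda\le\frac{\sigma}{100B},\qquad \mathbb E\psi\le\frac{\sigma}{100B},\qquad \big|p_1-\tfrac38\big|\le\sigma.$$
By (9), we also have $S_0-u_0\ge V+6-2\sigma$. On the other hand, $u_0\ge8y_0$, $q_0\le\frac12$ and $p_0+q_0\le1$ give
$$S_0-u_0\le V+11q_0+p_0+2\sigma\le V+6+2\sigma-\big|p_0-\tfrac12\big|.$$
So $|p_0-\frac12|\le4\sigma$, and $p=(p_0+p_1)/2$ is within $3\sigma$ of $7/16$.

**Step 5: the correlation.** By Lemma 2.3, the stage-$t$ increment of buyer 1's balance has derivative $wx_t$ in $r_t$. Orthogonality of martingale increments and integration by parts give
$$\mathbb E[\xi Z]=w^2\sum_t\mathbb E\Big[x_t\,\frac{r_t(1-r_t)}2\Big]\ge Kw^2\Big(\frac1{12}-\frac\lambda8\Big)\ge\frac{\sigma^2}{13B}.$$
We have $\mathbb E\xi\le\sigma$ and $|\xi-\mathbb E\xi|\le Kw\le1$, so $\psi\le2$. Also $|Z|\le1$. By (8),
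$$\mathbb E[\psi|Z|]\le\frac{\sigma^2}{1600B}+4\Delta^2.$$
Since $\mathbb EZ=0$, the first part of (12) gives, for small $\Delta$,
$$\sigma\,\mathbb E[XZ]\ge\mathbb E[\xi Z]-\mathbb E[\psi|Z|]\ge\frac{\sigma^2}{20B}.\qquad∎$$

### D.2. Proof of Lemma 5.2

Let $W(\theta)$ be buyer 1's expected utility under truthful play. Type $\theta+\delta$ can report $\theta$ and subtract $\delta$ from her last bid, which yields $W(\theta)+\delta p(\theta)$. So $W$ is convex with nondecreasing subgradient $p$. Fix $\theta\in(0,\Delta)$ at which $p$ is differentiable. As $\delta\downarrow0$,
$$W(\theta+\delta)-W(\theta)-\delta p(\theta)=\tfrac12p'(\theta)\delta^2+o(\delta^2). \tag{14}$$

Now let her also overbid in branch 1. For small $\tau>0$, she bids as if $r_t$ were the solution $r'_t\in[0,1]$ of
$$r_t=r'_t-\tau r'_t(1-r'_t).$$
The $r'_t$ are independent with density $1+\tau(2r-1)$. Their joint density is $1+2\tau Z/w+O(\tau^2)$, where the implied constant may depend on the instance. Her expected last-stage allocation in this branch therefore rises by $(2\tau/w)\,\mathbb E[XZ]+O(\tau^2)$. Each unit is worth $\delta$ more to her than to type $\theta$.

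It remains to bound what the overbidding would cost type $\theta$. By Lemma 2.3 and (2), this cost is the expected sum over $t$ of
$$w\int_{(r_t,r'_t]}(r-r_t)\,dx_t(r),$$
where $x_t$ is viewed as a function of the current coordinate. For fixed earlier bids, averaging over $r_t$ turns this term into
$$\frac{w\tau^2}2\int_{(0,1)}r^2(1-r)^2\,dx_t(r)\le\frac{w\tau^2}2\int_{(0,1)}r\,dx_t(r)\le\frac{w\tau^2}2\int_0^1\big(1-x_t(r)\big)\,dr.$$
The earlier bids have density at most $(1+\tau)^K$ relative to truthful play. So the total cost is at most $\frac12w\tau^2(1+\tau)^KK\lambda$.

Branch 1 has probability $\frac12$, and the deviation is not profitable. Hence (14) is at least
$$\frac12\Big[\frac{2\delta\tau}w\,\mathbb E[XZ]-\frac{w\tau^2}2(1+\tau)^KK\lambda\Big]-O(\delta\tau^2).$$
Take $\tau=10\delta/(Kw^2)$ and let $\delta\to0$. The two assumed inequalities and $Kw^2=\sigma^2/B$ give
$$p'(\theta)\ge\frac1{\sigma w}-\frac1{2\sigma w}=\frac{\sqrt{BK}}{2\sigma^2}.$$
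This holds for almost every $\theta$. Since $p$ is nondecreasing and $\sigma^3=\Delta\sqrt K$,
$$p(\Delta)-p(0)\ge\frac{\Delta\sqrt{BK}}{2\sigma^2}=\frac{\sigma\sqrt B}2\ge8\sigma.\qquad∎$$
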